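\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bbm}
\usepackage[margin=32mm]{geometry}
\title{On the approximation of non-negative polynomials by products and quotients of SONC polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{rem*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Sums of non-negative circuit polynomials (SONC polynomials) are known not to be uniformly dense among the non-negative polynomials. We show that density is restored if one may multiply and divide a bounded number of them, and that the number of factors needed in $n$ variables is $(1+o(1))\,2^n/n$. The same asymptotics holds for exact representations of positive definite polynomials. We also characterize the compact sets on which two factors suffice.
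\end{abstract}

\section{Introduction}

Let $P_n$ be the cone of polynomials in $\R[\vx]=\R[x_1,\ldots,x_n]$ that are non-negative on $\R^n$. A \emph{non-negative circuit polynomial} is an element of $P_n$ of the form $\sum_{\alpha\in V}c_\alpha\vx^\alpha+c\,\vx^\beta$, where $V\subseteq 2\Z_{\ge0}^n$ is affinely independent, all $c_\alpha$ are positive, and $\beta\in\Z_{\ge0}^n$ lies in the relative interior of the simplex with vertex set $V$. Finite sums of such polynomials are called \emph{SONC polynomials} \cite{IdW} and form a cone $C_n$. This cone contains the cone $B_n$ of sums of squares of binomials, where a binomial has at most two terms. For a non-empty compact set $K\subseteq\R^n$ we write $\|f\|_K:=\max_{x\in K}|f(x)|$.

Answering a question from \cite{KNT}, Averkov \cite{Av} showed that $C_n$ is not dense in $P_n$ with respect to $\|\cdot\|_K$ if $K$ has interior points. For sums of squares, the classical way to reach more polynomials is to admit a denominator. One numerator and one denominator are all that is needed there, because sums of squares are closed under multiplication. The SONC cone is not \cite{DKdW}, so every further factor may help. We therefore ask: \emph{does a bounded number of SONC factors restore density, and how many are needed?} Put
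\[
 Q_m(K):=\setcond{g_1^{\pm1}\cdots g_m^{\pm1}}{g_1,\ldots,g_m\in C_n \text{ are positive on } K},
\]
with independent choices of signs and no restriction on degrees. Let $m(K)$ be the least $m\ge1$ such that every $f\in P_n$ is a uniform limit on $K$ of elements of $Q_m(K)$. We call a polynomial \emph{positive definite} if its homogenization is positive outside the origin.

\begin{thm}\label{thm:main}
There are integers $m_n=\bigl(1+O(\frac{\log n}{n})\bigr)\frac{2^n}{n}$ such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(a)] Every positive definite $f\in\R[\vx]$ can be written as
\[
 f=\frac{g}{h_1\cdots h_{m_n-1}}
\]
with $g,h_1,\ldots,h_{m_n-1}\in B_n$ positive on $\R^n$. Hence $m(K)\le m_n$ for every compact $K$.
\item[(b)] Let $0$ be an interior point of $K$, let $1\le d\le n$, and let $mn<\sum_{i=1}^d\binom ni$. Then there is a square $f$ of a polynomial of degree at most $d$ with
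\[
 \inf_{q\in Q_m(K)}\|f-q\|_K>0 .
\]
Moreover, for small $\varepsilon>0$ the positive definite polynomial $f+\varepsilon(1+x_1^2+\cdots+x_n^2)^d$ is not of the form $g_1^{\pm1}\cdots g_m^{\pm1}$ with non-zero $g_j\in C_n$.
\end{enumerate}
In particular, every compact set $K\subseteq\R^n$ with $0$ in its interior satisfies
\[
 \frac{2^n-1}{n}\ \le\ m(K)\ \le\ \Bigl(1+O\Bigl(\frac{\log n}{n}\Bigr)\Bigr)\frac{2^n}{n}.
\]
\end{thm}

The obstruction in \cite{Av} lives on four points of one orthant. It disappears when a denominator is admitted, and the obstruction that remains comes from signs. The \emph{sign orbit} of $x\in\R^n$ consists of the points $(\pm x_1,\ldots,\pm x_n)$. The signs of the non-zero coordinates make it an affine space over the field $\F_2$. We call its affine subspaces, including the empty set, \emph{flats}. Dimensions, hyperplanes and affine hulls in an orbit are always taken over $\F_2$.

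\begin{thm}\label{thm:two}
For a non-empty compact set $K\subseteq\R^n$ the following are equivalent.
\begin{enumerate}
\item[(i)] $m(K)\le2$.
\item[(ii)] Every $f\in P_n$ is a uniform limit on $K$ of quotients $g/h$ with $g,h\in B_n$ positive on $K$.
\item[(iii)] For all $k\ge0$, every $k$-dimensional flat of a sign orbit contains at most $2k+1$ points of $K$.
\end{enumerate}
\end{thm}

Condition (iii) holds whenever $K$ is covered by seven closed orthants. For $n=3$ it fails exactly if $K$ contains eight distinct points $(\pm a,\pm b,\pm c)$.

The closest earlier results concern forms and the fixed denominators $(x_1^2+\cdots+x_n^2)^r$. By P\'olya's theorem \cite{Po}, such a multiplier moves every even positive definite form into $B_n$. Ahmadi and Majumdar \cite{AM} found a positive definite quadratic form for which this fails. Gouveia, Kova\v cec and Saee \cite{GKS} showed, by sorting monomials by parity, that no quadratic form outside $B_n$ is moved into $B_n$ in this way. The general certificates in \cite{AH} and \cite{DIdW} rely on additional variables and on products of constraints, respectively. To our knowledge, even the finiteness of $m([-1,1]^n)$ for all $n$ is new.

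We use the observation from \cite{DKdW} that a circuit polynomial takes at most two values on $\{\pm1\}^n$. The chain functions defined below are, on a single orbit, the points of a Bergman fan as described in \cite{AK}. The count in (iii) also occurs in Bernstein's theorem on Hadamard products of two linear spaces \cite{Be}. No results of \cite{AK,Be} are needed in the proofs.

\section{Proofs}

We start with the lower bounds. As in \cite{Av}, they involve only finitely many evaluations.

\begin{claim}\label{cl:lower}
Let $k\ge0$ and $\ell>mk+1$. There is a non-empty open set $\Omega\subseteq\R_{>0}^\ell$ with the following property. If $a_1,\ldots,a_\ell$ lie in a $k$-dimensional flat of a sign orbit, and $q=g_1^{\pm1}\cdots g_m^{\pm1}$ with $g_j\in C_n$ positive at these points, then $(q(a_1),\ldots,q(a_\ell))\notin\Omega$.
\end{claim}

\begin{proof}
For every subset $A$ of a sign orbit and every $g\in C_n$ we have
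\begin{equation}\label{eq:hull}
 g(z)\le\sum_{a\in A}g(a)\qquad\text{for all } z\in\aff A .
\end{equation}
It suffices to check this for a non-negative circuit polynomial $g$. On the orbit, all its terms except possibly $c\,\vx^\beta$ are constant. So $g$ takes at most two values there, and its level sets are flats. If the value $g(z)$ were not attained on $A$, then $A$, and with it $\aff A$, would lie in the other level set. Thus $g(z)$ is one of the summands in \eqref{eq:hull}.

Let $g\in C_n$ be positive at $a_1,\ldots,a_\ell$. Put
\[
 F_t:=\aff\setcond{a_i}{g(a_i)\le t}\qquad\text{and}\qquad t_i:=\min\setcond{t}{a_i\in F_t}>0 .
\]
The point $a_i$ lies in the affine hull of at most $k+1$ points at which $g\le t_i$. Hence $t_i\le g(a_i)\le(k+1)t_i$ by \eqref{eq:hull}. The flats $F_t$ are nested, so there are at most $k+1$ distinct non-empty ones, and the largest contains all $a_i$. Therefore $(\ln t_i)_i$ is a linear combination of the all-ones vector and at most $k$ further vectors from $\{0,1\}^\ell$.

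Let $Z$ be the union of all subspaces of $\R^\ell$ spanned by at most $mk+1$ vectors from $\{0,1\}^\ell$. Applying the above to each $g_j$, we see that $(\ln q(a_i))_i$ has distance at most $m\ln(k+1)$ from $Z$ in the maximum norm. As $Z$ is a finite union of proper subspaces, the vectors at a larger distance form a non-empty open set. Let $\Omega$ be its image under the coordinatewise exponential map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Scaling the variables preserves $C_n$, so we may construct $f$ under the assumption $\{\pm1\}^n\subseteq K$. Let $a_1,\ldots,a_\ell$ be the points of $\{\pm1\}^n$ with at most $d$ negative coordinates. Then $\ell>mn+1$, and we take $\Omega$ from Claim~\ref{cl:lower} with $k=n$. The values of the polynomials $\prod_{i\in S}(1-x_i)$, $|S|\le d$, at these points form an invertible triangular matrix. Hence some square $f$ of a polynomial of degree at most $d$ has $(f(a_i))_i\in\Omega$. Since $\Omega$ is open, $f$ has positive distance from $Q_m(K)$.

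Let $\tilde f$ be a polynomial of degree at most $2d$ that is sufficiently close to $f$. For all $z$ near $(1,\ldots,1)$, the values of $\tilde f$ at the coordinatewise products $za_1,\ldots,za_\ell$ still form a vector in $\Omega$. Given non-zero $g_1,\ldots,g_m\in C_n$, we can choose such a $z$ so that no $g_j$ has a zero on its sign orbit. Claim~\ref{cl:lower} then gives $\tilde f\ne g_1^{\pm1}\cdots g_m^{\pm1}$.
\end{proof}

For the upper bounds we work on the real projective space $X$ of dimension $n$, and represent its points by unit vectors $\pm(x_0,\ldots,x_n)$. Forms of even degree are then functions on $X$. The group
\[
 G:=\{\pm1\}^{n+1}/\{\pm(1,\ldots,1)\}\cong\F_2^n
\]
acts on $X$ by sign changes, and its orbits are affine spaces over $\F_2$. In the chart $x_0\ne0$, which we identify with $\R^n$, they are the sign orbits. The word \emph{invariant} refers to $G$ unless another group is named. The invariant continuous functions are the continuous functions of $y:=(x_0^2,\ldots,x_n^2)$, which ranges over the standard simplex $\Delta$.

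We use P\'olya's theorem \cite{Po} and its matrix version \cite{SH} in the following form. \emph{If a symmetric matrix of polynomials in $y$ is positive definite at every point of $\Delta$, then it agrees on $\Delta$ with a homogeneous polynomial $\sum_\gamma M_\gamma y^\gamma$ whose coefficients $M_\gamma$ are positive semidefinite matrices.}

Let $\cB$ be the set of functions $\sum_i b_i^2$ on $X$, where the $b_i$ are homogeneous binomials of a common degree. This degree can be raised by multiplying the sum by $x_0^2+\cdots+x_n^2=1$. So $\cB$ is a convex cone, and it is closed under multiplication by monomials in $y$. Let $\overline\cB$ be its closure in the uniform norm.

A function $u$ on a finite affine space over $\F_2$ is a \emph{chain function} if all sets $\{u\ge t\}$ are flats. Equivalently,
\[
 u=c+\sum_F c_F\ones_F\qquad(c\in\R,\ c_F\ge0),
\]
where $F$ runs through a chain of flats and $\ones_F$ is the indicator function of $F$. A \emph{chain function} on an invariant subset of $X$ is a continuous function that is a chain function on every orbit. The chain may depend on the orbit. Multiplication by a non-negative invariant continuous function preserves chain functions.

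\begin{claim}\label{cl:B}
\begin{enumerate}
\item[(a)] $\overline\cB$ is closed under multiplication by non-negative invariant continuous functions.
\item[(b)] For every flat $F$ of an orbit $O$, the function $1-\ones_F$ on $O$ extends to an element of $\cB$.
\item[(c)] If $u$ is a chain function on $X$, then $e^{-u}\in\overline\cB$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) By the theorems of Weierstrass and P\'olya, every non-negative continuous function on $\Delta$ is a uniform limit of polynomials in $y$ with non-negative coefficients.

(b) The case $F=\emptyset$ is clear. Otherwise fix $z\in F$. The function $\sigma\mapsto\ones_F(\sigma z)$ on $G$ is the indicator function of a subgroup, and so it is the average of the characters $\chi$ that are trivial on this subgroup. Each such $\chi$ is trivial on the stabilizer of $z$. It therefore has the form $\chi(\sigma)=\prod_{i\in S}\sigma_i$, where $|S|$ is even and $z_i\ne0$ for $i\in S$. Write $\prod_{i\in S}x_i=ab$ with monomials $a,b$ of equal degree. At $x=\sigma z$ we have
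\[
 1-\chi(\sigma)=\frac12\left(\frac{a(x)}{a(z)}-\frac{b(x)}{b(z)}\right)^2 .
\]
Averaging over $\chi$ gives the assertion.

(c) On an orbit $O$, the sublevel sets of $e^{-u}$ are flats. So $e^{-u}$ is a non-negative combination of functions $1-\ones_F$ on $O$, and by (b) it agrees on $O$ with some $g_O\in\cB$. Given $\varepsilon>0$, we have $|e^{-u}-g_O|<\varepsilon$ on an invariant open neighborhood of $O$. Take a finite invariant partition of unity $(\psi_O)$ subordinate to these neighborhoods. Then $\sum_O\psi_Og_O$ is within $\varepsilon$ of $e^{-u}$, and it lies in $\overline\cB$ by (a).
\end{proof}

The next claim turns approximations into identities. It is important that its tolerance does not depend on the degree.

\begin{claim}\label{cl:exact}
Let $\varepsilon:=2^{-n-1}$. Every form $p$ of even degree with $|p-1|<\varepsilon$ on $X$ belongs to $\cB$.
\end{claim}

\begin{proof}
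Write $p=\sum_S p_S(y)\prod_{i\in S}x_i$, where $S$ runs through the $2^n$ subsets of $\{0,\ldots,n\}$ of even size. The summand for $S$ is the average of $p(\sigma x)\prod_{i\in S}\sigma_i$ over $\sigma\in G$. Hence $p_\emptyset>1-\varepsilon$, and all other summands have absolute value less than $\varepsilon$ on $X$.

Write the summand for $S\ne\emptyset$ as $2q(y)ab$, with monomials $a,b$ of equal degree. Note that $a^2$ and $b^2$ are monomials in $y$, and that $q^2a^2b^2<\varepsilon^2$ on $\Delta$. For small $\eta>0$, the functions $\lambda=\varepsilon/(a^2+\eta)$ and $\mu=\varepsilon/(b^2+\eta)$ therefore satisfy
\[
 \lambda>0,\qquad\lambda\mu>q^2,\qquad\lambda a^2+\mu b^2<2\varepsilon\qquad\text{on }\Delta .
\]
Replace $\lambda$ and $\mu$ by polynomials in $y$ that satisfy the same inequalities. P\'olya's theorem for the matrix $\left(\begin{smallmatrix}\lambda&q\\ q&\mu\end{smallmatrix}\right)$ shows that $\lambda a^2+2qab+\mu b^2\in\cB$.

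Subtracting these $2^n-1$ functions from $p$ leaves a polynomial in $y$ that exceeds $1-\varepsilon-2\varepsilon(2^n-1)>0$ on $\Delta$. By P\'olya's theorem it also lies in $\cB$.
\end{proof}

By Claims~\ref{cl:B} and~\ref{cl:exact}, the task is to approximate the logarithm of a positive form by a sum of few chain functions. We first treat a single orbit.

\begin{claim}\label{cl:local}
Let $k,r$ be integers with $0\le2r<k$, and let
\[
 M:=\left\lfloor\frac{2^k}{k-2r}+2^{k-r+1}\right\rfloor .
\]
For every affine space $E$ over $\F_2$ of dimension at most $k$ there are continuous maps $T_1,\ldots,T_M:\R^E\to\R^E$ such that, for all $w\in\R^E$, each $T_jw$ is a chain function and $w=\sum_jT_jw$.
\end{claim}

\begin{proof}
Chain functions restrict to chain functions on flats. Extending $w$ by zero, we may thus assume $E=E'\times\F_2^r$ with $E'=\F_2^{k-r}$.

Let $W\subseteq\R^{E'}$ be a subspace of codimension $D\ge1$ that contains the constants. We show that adjoining the indicator functions of a suitable chain of flats raises $\dim W$ by at least $\log_2(D+1)$. For a flat $F$ with $\ones_F\in W$, let $D(F,W)$ be the dimension of the image in $\R^{E'}/W$ of the space of functions supported in $F$. Suppose that $D(F,W)\ge1$. Then $F$ has more than one point, so the indicator functions of its hyperplanes span all functions supported in $F$. Hence $\ones_{F'}\notin W$ for some hyperplane $F'$ of $F$. The complement $F'':=F\setminus F'$ is also a hyperplane of $F$, and
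\[
 W':=W+\R\ones_{F'}=W+\R\ones_{F''} .
\]
Since $D(F',W')+D(F'',W')\ge D(F,W')=D(F,W)-1$, we may assume by symmetry that
\[
 D(F',W')+1\ge\tfrac12\bigl(D(F,W)+1\bigr).
\]
Start with $F=E'$ and repeat the step $(F,W)\mapsto(F',W')$ until $D(F,W)=0$. This takes at least $\log_2(D+1)$ steps, and each step raises $\dim W$ by one, as asserted.

Now start with the constants and adjoin such chains one after another. As long as $D+1\ge2^{k-2r}$, each chain lowers the codimension $D$ by at least $k-2r$. Afterwards each chain lowers it by at least one. We obtain chains $\mathcal F_1,\ldots,\mathcal F_L$, each containing $E'$, whose indicator functions span $\R^{E'}$, with
\[
 L\le\frac{2^{k-r}}{k-2r}+2^{k-2r}.
\]
Consequently, there are linear functionals $c_{j,F,z}$ on $\R^E$ such that
\[
 w=\sum_{j=1}^L\ \sum_{z\in\F_2^r}\ \sum_{F\in\mathcal F_j}c_{j,F,z}(w)\,\ones_{F\times\{z\}} .
\]

It remains to make the coefficients non-negative. Let $R(w):=\max_{j,F,z}|c_{j,F,z}(w)|$, and let $v:=\sum_j\sum_{F\in\mathcal F_j}\ones_F\in\R^{E'}$. Then
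\begin{align*}
 w={}&\sum_{j,z}\ \sum_{F\in\mathcal F_j}\bigl(c_{j,F,z}(w)+R(w)\bigr)\ones_{F\times\{z\}}\\
 &+\sum_{a\in E'}R(w)\bigl(\max v-v(a)\bigr)\ones_{\{a\}\times\F_2^r}\ -\ R(w)\max v .
\end{align*}
Each pair $(j,z)$ and each $a\in E'$ contributes one chain function, and the constant can be added to any of them. These $2^rL+2^{k-r}\le M$ functions depend continuously on $w$.
\end{proof}

Passing from one orbit to all of $X$ needs care, because orbits collapse on the coordinate hyperplanes. The gluing in Step~2 below costs a factor $n+2$. To avoid this loss, we split the function into many pieces and cut different pieces at different places.

\begin{claim}\label{cl:global}
Let $r,s\ge0$ be integers with $2r<n-s$, and let $M$ be as in Claim~\ref{cl:local} for $k=n-s$. Every continuous function $w$ on $X$ is a uniform limit of sums of
\[
 N:=\bigl(2^s+(n+2)^2\bigr)(M+1)
\]
chain functions.
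\end{claim}

\begin{proof}
Fix a subgroup $H\subseteq G$ of order $2^s$. Let $0<\delta<(n+1)^{-1/2}$. Call a continuous function \emph{$\delta$-tame} if its value at $x$ does not depend on the signs of the coordinates with $|x_i|\le\delta$. The map $\rho_\delta:X\to X$ with homogeneous coordinates $\sgn(x_i)\max\{|x_i|-\delta,0\}$ is continuous, commutes with $G$, and tends uniformly to the identity as $\delta\to0$. Composing with $\rho_\delta$, we can approximate every continuous function by tame ones, and every $H$-invariant continuous function by $H$-invariant tame ones. For $0<t<\delta$ put
\[
 X_t:=\setcond{x\in X}{|x_i|\ne t\text{ for all }i}.
\]
In the first two steps, $\chi$ is a character of $H$, and $v$ is a $\delta$-tame function with $v(\tau x)=\chi(\tau)v(x)$ for all $\tau\in H$.

\smallskip
\emph{Step 1. On $X_t$, the function $v$ is a sum of $M+1$ bounded chain functions and a bounded continuous $H$-invariant remainder. If $\chi$ is trivial, the remainder is zero.}

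The set $X_t$ is the disjoint union of the invariant open sets
\[
 Y=\setcond{x\in X}{|x_i|>t\text{ for }i\in I,\ \ |x_i|<t\text{ for }i\notin I},\qquad\emptyset\ne I\subseteq\{0,\ldots,n\},
\]
which we treat separately. Let $G_I\subseteq G$ be generated by the sign changes of the coordinates outside $I$. Then $v$ is $G_I$-invariant on $Y$. The signs of the coordinates in $I$ define a locally constant $G$-equivariant map $Y\to G/G_I$.

If $\chi$ is non-trivial on $H\cap G_I$, then $v=0$ on $Y$ and we are done. Otherwise $\chi$ extends to a character of $G$ that is trivial on $G_I$; we take the trivial extension if $\chi$ is trivial. Composing it with $Y\to G/G_I$ gives a locally constant function $\kappa:Y\to\{\pm1\}$. On each orbit the level sets of $\kappa$ are flats, and $\kappa v$ is $HG_I$-invariant.

Let $E:=G/(HG_I)$, which has dimension at most $n-s$, and let $\pi:Y\to E$ be the induced map. On an orbit $Gx$, the map $\pi$ is an affine surjection whose fibers are the $HG_I$-orbits. So $\kappa v=w_x\circ\pi$ on $Gx$ for a unique $w_x\in\R^E$. The map $x\mapsto w_x$ is invariant and bounded, and it is continuous because $\pi$ is locally constant. With the maps from Claim~\ref{cl:local}, put
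\[
 u_j(x):=(T_jw_x)(\pi(x))-\min_E T_jw_x\qquad(j=1,\ldots,M).
\]
These are bounded, non-negative, $H$-invariant chain functions on $Y$. We have $\kappa v=c+\sum_ju_j$ with a bounded invariant continuous function $c$. If $\chi$ is trivial, then $\kappa=1$ and this is the desired decomposition. Otherwise we write
\[
 v=\kappa c+\sum_{j=1}^M(1+\kappa)u_j-\sum_{j=1}^Mu_j .
\]
The last sum is $H$-invariant, and $\kappa c$ is a chain function. So is $(1+\kappa)u_j$: it is non-negative, and on each orbit its superlevel set for a value $\lambda>0$ is the flat $\{\kappa=1\}\cap\{u_j\ge\lambda/2\}$.

\smallskip
\emph{Step 2. The same statement holds on all of $X$ with $(n+2)(M+1)$ chain functions.}

Let $\psi\ge0$ be an invariant continuous function on $X$ that vanishes outside $X_t$. Multiply the decomposition from Step~1 by $\psi$ and extend its terms by zero. By boundedness, this gives a decomposition of $\psi v$ of the same kind on all of $X$. Since a point has $n+1$ coordinates, the sets $X_t$ for any $n+2$ distinct values of $t$ cover $X$. An invariant partition of unity subordinate to this cover finishes the step.

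\smallskip
\emph{Step 3. Conclusion.} We may assume that $w$ is $\delta$-tame. Then $w=\sum_\chi v_\chi$, where $\chi$ runs through the $2^s$ characters of $H$ and $v_\chi(x):=2^{-s}\sum_{\tau\in H}\chi(\tau)w(\tau x)$. Steps~1 and~2 apply to each $v_\chi$. Choose distinct numbers $t_\chi\in(0,\delta)$ and continuous functions $\theta_\chi:[0,1]\to[0,1]$ with pairwise disjoint supports and $\theta_\chi(t_\chi)=1$. The non-negative invariant functions
\[
 \psi_\chi:=\prod_{i=0}^n\bigl(1-\theta_\chi(|x_i|)\bigr),\qquad
 \psi_{\chi,i}:=\theta_\chi(|x_i|)\prod_{l<i}\bigl(1-\theta_\chi(|x_l|)\bigr)
\]
satisfy $\psi_\chi+\sum_{i=0}^n\psi_{\chi,i}=1$. Hence
\[
 w=\sum_\chi\psi_\chi v_\chi+\sum_{i=0}^n\sum_\chi\psi_{\chi,i}v_\chi .
\]

We first count chain functions modulo $H$-invariant continuous functions. Since $\psi_\chi$ vanishes outside $X_{t_\chi}$, the first sum needs $2^s(M+1)$ of them. For the second sum, let $u_{\chi,j}$ with $1\le j\le(n+2)(M+1)$ be the chain functions that Step~2 provides for $v_\chi$. For fixed $i$ and $j$, the sum $\sum_\chi\psi_{\chi,i}u_{\chi,j}$ is a single chain function, because at most one of its terms is non-zero on any given orbit. So the second sum needs $(n+1)(n+2)(M+1)$ chain functions.

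Finally, approximate the $H$-invariant remainder by an $H$-invariant tame function. By Step~2 for the trivial character, this function is a sum of $(n+2)(M+1)$ chain functions. The three counts add up to $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In Claim~\ref{cl:global} take $r=s=\lceil3\log_2n\rceil$ if this number is less than $n/3$, and $r=s=0$ for the finitely many other $n$. Put $m_n:=N+1$. For large $n$,
\[
 N=2^n\bigl(1+O(1/n)\bigr)\Bigl(\frac1{n-3s}+O(n^{-3})\Bigr)=\Bigl(1+O\Bigl(\frac{\log n}{n}\Bigr)\Bigr)\frac{2^n}{n}.
\]

Let $\bar f$ be the homogenization of $f$, a positive function on $X$. By Claim~\ref{cl:global} for $w=\ln\bar f$, there are chain functions $u_1,\ldots,u_N$ with
\[
 |\bar f\,e^{-u_1}\cdots e^{-u_N}-1|<2^{-n-1}\qquad\text{on }X .
\]
By Claim~\ref{cl:B}(c), we can replace each $e^{-u_j}$ by a positive $h_j\in\cB$ and keep this inequality. Claim~\ref{cl:exact} now gives $\bar fh_1\cdots h_N=g$ on $X$ for some $g\in\cB$. After multiplying $g$ and $h_1$ by suitable powers of $x_0^2+\cdots+x_n^2$, both sides are forms of the same degree, and so they are equal as polynomials. Setting $x_0=1$ gives the desired identity.

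If $f\in P_n$ has degree at most $2d$, then $f+\varepsilon(1+x_1^2+\cdots+x_n^2)^d$ is positive definite for every $\varepsilon>0$. Hence $m(K)\le m_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Clearly (ii) implies (i). If (iii) fails, some $k$-dimensional flat contains $\ell>2k+1$ points of $K$. By interpolation, there is a square whose values at these points form a vector in the set $\Omega$ of Claim~\ref{cl:lower} for $m=2$. So (i) fails.

Assume (iii). To prove (ii), we may assume that $f$ is positive on $K$. Let $O$ be an orbit with $A:=K\cap O\ne\emptyset$. Let $D\subseteq\R^A_{\ge0}$ be the convex cone generated by the restrictions to $A$ of the constant $1$ and of the indicator functions of the hyperplanes of $O$. These functions span $\R^A$, so the interior $D^\circ$ of $D$ is non-empty. It consists of positive functions.

We show that $D^\circ$ meets $fD^\circ$. Otherwise separation gives a non-zero $\mu\in\R^A$ with
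\[
 \sum_{a\in A}\mu(a)g(a)\ \ge\ 0\ \ge\ \sum_{a\in A}\mu(a)f(a)h(a)\qquad\text{for all }g,h\in D .
\]
Taking $g=h=1$ shows that $A_+:=\{\mu>0\}$ and $A_-:=\{\mu<0\}$ are both non-empty. A point of $A_-$ outside $\aff A_+$ would lie in a hyperplane that misses $A_+$, and the indicator function of this hyperplane would violate the first inequality. So $A_-\subseteq\aff A_+$. In the same way, the second inequality gives $A_+\subseteq\aff A_-$. The disjoint sets $A_+$ and $A_-$ thus span the same flat. If this flat has dimension $k$, it contains at least $2k+2$ points of $K$, contrary to (iii).

The complement of a hyperplane is a flat, so Claim~\ref{cl:B}(b) now yields $g_O,h_O\in\cB$ with $g_O=fh_O$ and $h_O>0$ on $K\cap O$. Fix $0<\varepsilon<\min_Kf$. The points of $K$ at which $|fh_O-g_O|<\varepsilon h_O$ fails form a compact set disjoint from $O$. Some invariant open neighborhood of $O$ avoids this set. Choose finitely many non-negative invariant continuous functions $\psi_O$ on $X$, supported in these neighborhoods, whose sum is $1$ on $K$. By Claim~\ref{cl:B}(a), the functions $g:=\sum_O\psi_Og_O$ and $h:=\sum_O\psi_Oh_O$ lie in $\overline\cB$, and
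\[
 |fh-g|<\varepsilon h\qquad\text{on }K .
\]
This strict inequality persists when $g$ and $h$ are replaced by sufficiently close elements of $\cB$, which we represent by forms of the same degree. Setting $x_0=1$, we obtain $g,h\in B_n$, positive on $K$, with $\|f-g/h\|_K<\varepsilon$.
\end{proof}

\begin{rem*}
The exact value of $m([-1,1]^n)$ remains open. By Theorem~\ref{thm:two}, the lower bound $\lceil(2^n-1)/n\rceil$ is attained for $n=2$. We do not know whether it is attained for all $n\ge2$, or even for $n=3$.
\end{rem*}

\end{document}
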